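\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\nb{\mathfrak{n}}
\def\bfe{{\bf e}}
\def\calq{{\cal Q}}
\def\calv{{\cal V}}

\title{An Adaptive Controller for Linear Time-Varying Systems with Unknown
Quasi-Analytic Parameters, and the Speed Limit of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output feedback {\em adaptive control} of continuous-time linear
time-varying (LTV) systems whose matrices are unknown functions of time. The
system is assumed uniformly stabilizable and detectable, and the $j$-th
derivatives of its matrices are bounded by $K\omega^jM_j$, where $\omega$ is the
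speed of variation and $M_j/j!$ is log-convex. Nothing is assumed about its
order, zeros or relative degree. If $\sum_j M_{j-1}/M_j$ diverges, as it does for
analytic parameters, then for {\em every} speed one finite-order controller,
designed from these bounds, exponentially stabilizes all such systems with a
finite noise gain. It also attenuates disturbances of the same regularity almost
as well as an input computed with full knowledge of the future. If the series
converges, then beyond a speed of the order of its sum there is a uniformly
controllable and observable family that {\em no} causal controller stabilizes. We
determine the best worst-case gain up to constant factors in $\omega$. For analytic
parameters it is doubly exponential in the speed.
\end{abstract}

\section{Introduction}
\label{sec1}

Cancelling a disturbance that acts on an uncertain plant is a basic task of
adaptive control. For time-invariant plants it is solved in \cite{YILBAS} under the
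classical hypotheses of minimum phase, known relative degree and known sign of the
high-frequency gain. Pyrkin, Bobtsov, Ortega and Isidori \cite{PYRetal} showed that
these hypotheses are not needed for the {\em observation} part of the task, even for
LTV plants, provided that the parameters are produced by a known generator and a
regressor is interval exciting. This raises two questions. Can the {\em control} part
also be solved without the classical hypotheses? And what has to be known about the
variation of the parameters?

Adaptive controllers for LTV plants have typically relied on one of the following
properties:
\begin{itemize}
\item the parameters vary slowly \cite{MIDGOO};
\item their fast variation has a known form, as in \cite{TSAIOA} and in the recent
regulator \cite{ZHAZHA}, where the unknowns are constants;
\item the zero dynamics are stable \cite{MARTOM,MIL03,CHEAST}.
\end{itemize}
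The closest result known to us that avoids all three is due to Simard, Nielsen and
Miller \cite{SIMNIEMIL}. It allows jumps, but requires relative degree one and a single
scalar uncertain parameter. How much uncertainty feedback can handle at all has been
studied mainly for discrete-time and sampled systems, see \cite{GUO}.

The scenario considered here is the following.
\begin{enumerate}[{\bf C1}]
\item The plant is a multivariable LTV system of unknown order, and all its matrices
are unknown.
\item It is uniformly stabilizable and detectable, which are the standard hypotheses
for a {\em known} LTV plant.
\item The parameters and the disturbance have no known generator. Their $j$-th
derivatives are bounded by a constant times $\omega^jM_j$.
\item Only a noisy output is measured, and no excitation is assumed.
\item The objective is to stabilize the plant and to attenuate the disturbance, within
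a given tolerance, as well as any input can.
\end{enumerate}

We show that this problem is governed by one function,
\begin{equation}
\label{bang}
\nb(a):=\sup\Big\{N\ge 0:\ \sum_{j=1}^N \frac{M_{j-1}}{M_j}\le a\Big\},
\end{equation}
a version of the {\em Bang degree} of the theory of quasi-analytic functions
\cite{BAN,NAZSODVOL}. Fix sufficiently large bounds on the size of the matrices and on
the constants in {\bf C2}. Then, for all large $\omega$, the best gain that one
controller can guarantee over the whole class satisfies
\begin{equation}
\label{law}
\nb(\omega/24)\ \le\ \log\Gamma_{\rm opt}\ \le\ \nb(c_\star\omega),
\end{equation}
where $c_\star$ depends on neither $\omega$ nor $(M_j)$. Hence adaptation is possible
at every speed {\em if and only if} $\sum_jM_{j-1}/M_j=\infty$, which is the
Denjoy--Carleman condition for quasi-analyticity. For quasi-analytic classes and
noise-free data, switching removes the need to know any of the bounds. We also show
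that, for plants of known order $n$ that are uniformly {\em instantaneously}
controllable and observable, $2n$ bounded derivatives suffice and the gain is only
polynomial in the bounds.

The controller estimates neither the state nor the parameters. In each period it
applies a short and small probing signal, extrapolates the free response and the
impulse response into the future, and solves a convex program. Alternating probing and
control in each period is an idea of Miller \cite{MIL03,MIL06}, who also used it to
approach the optimal performance for time-invariant plants. The extrapolation rests on
an argument of Bang \cite{BAN}, the normalizing signal is classical \cite{IOASUN}, and
the switching follows \cite{MAR,FUBAR}. Our counterexample is related to the
observation, made in discrete time in \cite{QUetal}, that stabilization of LTV systems
may require predictions.

The paper is arranged as follows. Section \ref{sec2} formulates the problem and
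Section \ref{sec3} constructs the predictor. Section \ref{sec4} contains the main
result, and Section \ref{sec5} collects the equations of the controller. The converse
is proved in Section \ref{sec6}, and Section \ref{sec7} concludes. Appendix A contains
three lemmata, and Appendix B treats plants of finite smoothness.\\

\noindent{\bf Notation.} $|\cdot|$ is the Euclidean norm or the induced matrix norm,
$\bfe_j$ is the $j$-th unit vector and $f^{(j)}$ is the $j$-th derivative of $f$. The
transition matrix of $A(t)$ is $\Phi(t,s)$, and $a_+:=\max\{a,0\}$. In Sections
\ref{sec3} and \ref{sec4}, $c$ denotes constants that depend only on $K$, and $c_T$
denotes constants that depend only on $K$, the period $T$ and the number of inputs $m$.
Their values may change from line to line.

\section{Problem Formulation}
\label{sec2}

Consider, for $t\ge0$, the system
\begin{equation}
\label{plant}
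\begin{aligned}
\dot x(t)&=A(t)x(t)+B(t)u(t)+\delta_1(t)+d(t),\\
y(t)&=C(t)x(t)+\delta_2(t),\qquad y_{\rm m}(t)=y(t)+\nu(t),
\end{aligned}
\end{equation}
with $x(t)\in\rea^n$, $u(t)\in\rea^m$ and $y(t)\in\rea^p$. Only $y_{\rm m}$ is measured.
The signals $\delta_1,\delta_2$ are the disturbance to be rejected and the reference to
be tracked. The {\em noises} $d,\nu$ are arbitrary bounded measurable functions, and
$$
\Delta:=\sup_t|d(t)|+\sup_t|\nu(t)|.
$$

A {\em weight sequence} is given by $M_0=1$ and $M_j=\mu_1\cdots\mu_j$, where
$\mu_1=1$ and $\mu_j/j$ is nondecreasing.\footnote{This is the usual log-convexity of
$M_j/j!$. The normalization $\mu_1=1$ only fixes the unit of $\omega$.} We write
$S(N):=\sum_{j=1}^N1/\mu_j$, so that $\nb(a)<\infty$ if and only if $a<S(\infty)$. The
sequence is {\em quasi-analytic} if $S(\infty)=\infty$. Let $K\ge1$, $\omega\ge1$ and
$D\ge0$.\\

\noindent{\bf Assumption A1} [Speed of variation] For all $t\ge0$ and $j\ge0$,
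$$
|A^{(j)}|,\ |B^{(j)}|,\ |C^{(j)}|\le K\omega^jM_j,\qquad
|\delta_1^{(j)}|,\ |\delta_2^{(j)}|\le D\omega^jM_j.
$$

\noindent{\bf Assumption A2} [Stabilizability and detectability] There exist measurable
matrices $F(t)$, $L(t)$ of norm at most $K$ such that the transition matrices of $A+BF$
and $A+LC$ are bounded by $Ke^{-(t-s)/K}$ for $t\ge s\ge0$.\\

The controller may depend on $(M_j)$, $K$, $\omega$, $D$, $m$ and $p$. The functions
$A,B,C,F,L,\delta_1,\delta_2$ and the numbers $n$ and $\Delta$ are {\em unknown}. Given a
weight $\rho\in(0,1]$, performance is measured by
$$
z(t):=\max\{|y(t)|,\ \rho|u(t)|\}.
$$
A {\em benchmark} is any solution $(x^\star,u^\star,y^\star)$ of \eqref{plant} on
$[0,\infty)$, with $d=0$, whose performance signal $z^\star$ is bounded. Its initial
state and its input may be chosen with full knowledge of the future of the plant and of
the disturbance.

\begin{remark}
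\label{rem1}
For $M_j=j!$ we have $\nb(a)\asymp e^a$. By Cauchy's estimates this class contains all
signals that extend to bounded holomorphic functions on a strip. Examples are finite
sums of sinusoids and outputs of analytic nonlinear exosystems evolving on compact
invariant sets. By Lemma \ref{lem1}, the plant of \cite{PYRetal} satisfies {\bf A1} if the
states of its generators are bounded and their matrices obey bounds of the type
{\bf A1}. That plant is then detectable, since it is in observer form. The Gevrey
sequences $M_j=(j!)^s$, $s>1$, are not quasi-analytic, and $S(\infty)=\sum_jj^{-s}$.
\end{remark}

\section{Reducing the Control Problem to Extrapolation of Signals}
\label{sec3}

Fix $T\ge1$. For $d=0$ the output on $[0,2T]$ is
\begin{equation}
\label{io}
y(t)=y_0(t)+\int_0^tg(t,s)u(s)\,ds,\qquad g(t,s):=C(t)\Phi(t,s)B(s),
\end{equation}
where $y_0$ is the response to $x(0)$, $\delta_1$ and $\delta_2$. We regard $g$ as a
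function on the whole square $[0,2T]^2$. In this section we show that a short
experiment at the beginning of the interval reveals both $y_0$ and $g$.

\begin{proposition}
\label{pro1}\em
Let $\eta\in(0,1)$ and $h:=T/\lceil T\omega/\eta\rceil$. There is a constant $c_\star$,
depending only on $K,T,\eta,m$, with the following property. If
$\nb(c_\star\omega)<\infty$, there exist
\begin{itemize}
\item a piecewise constant signal $\psi:[0,h)\to\rea^m$ with $|\psi|\le\eta$,
\item at most $\nb(c_\star\omega)$ sampling instants in $[0,h)$, and linear maps from the
samples of $y_{\rm m}$ to piecewise constant functions $\hat y_0(t)$ and $\hat G(t,s)$,
\item a number $W\ge1$ with $\log W\le\nb(c_\star\omega)$,
\end{itemize}
such that, for every plant satisfying {\bf A1} and every $r\ge0$, the input $u=r\psi$
yields
\begin{equation}
\label{pred}
|\hat y_0(t)-y_0(t)|+|\hat G(t,s)-r\,g(t,s)|\le\eta\,\big(|x(0)|+D+r\big)+W\Delta
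\end{equation}
for all $t,s\in[0,2T]$.
\end{proposition}

\begin{proof}
Put $R:=4K\omega$ and $X:=|x(0)|+D+r$. Let $\calq$ be the set of smooth functions on
$[0,2T]$ with $|f^{(j)}|\le R^jM_j$ for all $j\ge0$.

Call a number {\em moderate} if it is at most $\nb(b\omega)$ for some $b$ that depends
only on $K,T,\eta,m$. Finitely many such $b$ occur below, and $c_\star$ is the largest.
By Lemma \ref{lem2}, constants and $\omega$ are moderate, and so are sums and products of
moderate numbers. Lemmata \ref{lem2} and \ref{lem3} therefore give the following fact.

\smallskip
{\bf (E)} Let $I\subset[0,2T]$ be an interval and $\eta'>0$, with $\log(1/|I|)$ and
$\log(1/\eta')$ moderate. Then every $f\in\calq$ is recovered on $[0,2T]$, within
$\eta'$, as $\sum_iw_i(t)f(t_i)$, where the $t_i$ are equally spaced nodes in $I$. The
number of nodes, the logarithm of their inverse spacing and
$\log\sup_t\sum_i|w_i(t)|$ are moderate.
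\smallskip

The weights are scalar, so {\bf (E)} also applies to vector-valued functions.

First we choose the probing signal. Lemma \ref{lem1}, applied to the adjoint system,
shows that $g(t,\cdot)\bfe_j\in c_T\calq$ for each $t$ and $j$. Apply {\bf (E)}, with an
accuracy $\eta_1$, to the intervals $[\frac{jh}{m+2},\frac{(j+1)h}{m+2})$,
$j=1,\dots,m$. Denote all the resulting nodes by $s_1<s_2<\cdots$, and let $j(i)$ be
the index of the interval that contains $s_i$. Then
\begin{equation}
\label{exts}
\Big|g(t,s)\bfe_j-\sum_{i:\,j(i)=j}w_i(s)\,g(t,s_i)\bfe_j\Big|\le c_T\eta_1,
\qquad \sum_i|w_i(s)|\le W_1,
\end{equation}
with $W_1\ge1$. Let $\tau$ be at most half the spacing of the nodes. Define
$\psi:=\eta\,\bfe_{j(i)}$ on $[s_i,s_i+\tau)$, and $\psi:=0$ elsewhere.

Next we extrapolate the output. The input vanishes on $I_0:=[0,\tau)$ and on
$I_i:=[s_i+\tau,s_i+2\tau)$. On $I_i$ the noise-free state thus coincides with a solution
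of $\dot x=Ax+\delta_1$ of norm at most $c_TX$. Continue this solution to $[0,2T]$ and
call its output $Y_i$. If $D>0$, append the constant $D$ to the state, so that
$\delta_1/D$ and $\delta_2/D$ become columns of the system matrices. Lemma \ref{lem1} then
gives $Y_i\in c_TX\calq$. Moreover, by \eqref{io},
\begin{equation}
\label{diff}
Y_0=y_0,\qquad
Y_i(t)-Y_{i-1}(t)=r\eta\int_{s_i}^{s_i+\tau}g(t,s)\bfe_{j(i)}\,ds,\quad t\in[0,2T].
\end{equation}
On $I_i$ we have $|y_{\rm m}-Y_i|\le c_T\Delta$. Apply {\bf (E)} to each $I_i$ with an
accuracy $\eta_2$, and let $W_2\ge1$ bound the sums of the moduli of the weights. From
the samples of $y_{\rm m}$ we obtain functions $\hat Y_i$ with
$$
|\hat Y_i(t)-Y_i(t)|\le c_T(\eta_2X+W_2\Delta),\qquad t\in[0,2T].
$$

Finally, define
\begin{equation}
\label{hatg}
\hat y_0:=\hat Y_0,\qquad
\hat G(t,s)\bfe_j:=\sum_{i:\,j(i)=j}w_i(s)\,
\frac{\hat Y_i(t)-\hat Y_{i-1}(t)}{\eta\tau}.
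\end{equation}
Since $|\partial_sg|\le c_TR$, it follows from \eqref{exts} and \eqref{diff} that the left
side of \eqref{pred} is at most
$$
c_T\Big(\eta_1+W_1R\tau+\frac{W_1\eta_2}{\eta\tau}\Big)X
+c_T\frac{W_1W_2}{\eta\tau}\,\Delta .
$$
Choose $\eta_1$, then $\tau$, and then $\eta_2$, each as large as is compatible with
making its term in the coefficient of $X$ at most $\eta/3$. The logarithms of
$1/\eta_1$, $W_1$, $1/\tau$, $1/\eta_2$ and $W_2$ are moderate, in this order. Hence so are
the logarithm of the coefficient of $\Delta$ and the total number of samples.
\end{proof}

\section{Adaptive Controller with a Receding Horizon}
\label{sec4}

We now use the predictor periodically, at the times $t_k:=kT$. The size of the input is
set by the normalizing signal
\begin{equation}
\label{norm}
\dot r=-\frac rK+2K^2\big(\max\{|y_{\rm m}|,|u|\}+D\big),\qquad r(0)=D,
\end{equation}
and we write $r_k:=r(t_k)$. We describe the controller for $\rho=1$. The general case
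reduces to this one on replacing $u$, $B$, $F$, $K$ by $\rho u$, $B/\rho$, $\rho F$,
$K/\rho$.

Given a tolerance $\epsilon\in(0,1]$, put $q:=1/(1+\epsilon/2)$. The cost of an input and an
output on $[0,2T]$ is
\begin{equation}
\label{cost}
J(y,u):=\max\Big\{q\sup_{[0,T)}z,\ \sup_{[T,2T]}z\Big\}.
\end{equation}
Divide $[0,2T]$ into cells of length $h$. Let $\calv$ be the set of functions $v$ with
$|v|\le13K^3$ that equal $\psi$ on the first cell and are constant on each of the other
cells. It is compact, convex and finite dimensional.

In period $k$, with time counted from $t_k$, the controller applies $r_k\psi$ on the first
cell and forms $\hat y_0$ and $\hat G$. It then computes the minimizer of least
$L^2$ norm
\begin{equation}
\label{plan}
v_k\in\arg\min_{v\in\calv}\
J\Big(\hat y_0+\int_0^{\,\cdot}\hat G(\cdot,s)v(s)\,ds,\ r_kv\Big),
\end{equation}
and applies the first half of the plan $u_k:=r_kv_k$. The following is the main result.

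\begin{proposition}
\label{pro2}\em
For all $K\ge1$, $m\ge1$ and $\rho,\epsilon\in(0,1]$ there are positive constants
$T,\eta,\lambda,c_\star$ with the following property. Take any weight sequence, any
$D\ge0$ and any $\omega\ge1$ with $\nb(c_\star\omega)<\infty$.\footnote{For a
quasi-analytic sequence this holds for every $\omega$.} Then there is a number $\Gamma$,
with
$$
\log\Gamma\le\nb(c_\star\omega),
$$
such that every plant \eqref{plant} satisfying {\bf A1} and {\bf A2}, in closed loop with
\eqref{norm}--\eqref{plan}, has the following properties for all $t\ge0$.\\

\noindent{\bf (i)} The state and the input satisfy
$$
|x(t)|+|u(t)|\le\Gamma\big(e^{-\lambda t}|x(0)|+D+\Delta\big).
$$

\noindent{\bf (ii)} For {\em every} benchmark,
$$
z(t)\le(1+\epsilon)\sup_sz^\star(s)+\epsilon D
+\Gamma\Big[e^{-\lambda t}\big(|x(0)|+|x^\star(0)|+D\big)+\Delta\Big].
$$
\end{proposition}

\begin{proof}
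Assume $\rho=1$ and $e^{-T/K}\le1/4$. Fix a benchmark and put
$$
Z:=\sup_s z^\star(s),\qquad
E_k:=Ke^{-t_k/K}\big(|x(0)|+|x^\star(0)|\big)+K^3\Delta.
$$
The state equation may be written as
\begin{equation}
\label{inj}
\dot x=(A+LC)x-L(y_{\rm m}-\nu-\delta_2)+Bu+\delta_1+d.
\end{equation}
Variation of constants and \eqref{norm} give
\begin{equation}
\label{xr}
|x(t_k)|\le r_k+E_k,\qquad r_k\ge D.
\end{equation}
Let $J_k(u)$ be the true cost of an input $u$ on $[t_k,t_{k+2}]$, for the noise-free plant
started at $x(t_k)$. Put $P_k:=J_k(u_k)$, and let $V_k$ be the infimum of $J_k$ over all
bounded measurable inputs.

{\em The plan is nearly optimal.} We claim that
\begin{equation}
\label{key1}
P_k\le V_k+c_T\eta\,r_k+c_TWE_k.
\end{equation}
If $r_k\le E_k$, then $|x(t_k)|$, $D$ and $|u_k|$ are at most $cE_k$, so that
$P_k\le c_TE_k$. Suppose that $r_k>E_k$. The feedback $u=Fx$ shows that
$$
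V_k\le2K^3\big(|x(t_k)|+D\big)\le6K^3r_k.
$$
As $q\ge1/2$, every input whose cost is close enough to $V_k$ is bounded by $13K^3r_k$.
Replace such an input by $r_k\psi$ on the first cell and by its mean on each other cell.
The result lies in $r_k\calv$. Its supremum on each half of the horizon has increased by
at most $\eta r_k$. The output has changed by at most $c_T\omega h\,r_k\le c_T\eta\,r_k$,
because $|g|\le c_T$ and $|\partial_sg|\le c_T\omega$. Furthermore, by \eqref{pred}, the
predicted and the true cost differ on $\calv$ by at most $c_T(\eta r_k+W\Delta)$. This
proves \eqref{key1}.

{\em The plan is followed.} On $[t_k,t_{k+1}]$ the actual state differs from the planned
one by at most $c_T\Delta$. Hence, for $t\in[t_k,t_{k+1})$ and with $c_1:=4K^3$,
\begin{equation}
\label{key2}
z(t)\le P_k/q+c_T\Delta,\qquad r_{k+1}\le\tfrac14r_k+c_1(P_k+D)+c_T\Delta .
\end{equation}

{\em The unused half of the plan can be joined to the benchmark.} Let $x_k(\cdot)$ be the
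planned state on $[t_k,t_{k+2}]$. Applying \eqref{inj} to the plan and to the benchmark
gives, on this interval,
$$
|x_k|+|x^\star|\le c\,(r_k+P_k+Z+E_k).
$$
Let $\chi$ decrease linearly from $1$ to $0$ on $[t_{k+1},t_{k+2}]$ and vanish afterwards.
On $[t_{k+1},t_{k+3}]$ define
$$
\bar x:=\chi x_k+(1-\chi)x^\star,\qquad \bar u:=\chi u_k+(1-\chi)u^\star .
$$
By convexity, the performance signal of $(\bar x,\bar u)$ is at most $\max\{P_k,Z\}$ on the
first half of this interval and at most $Z$ on the second half. Apply the input
$\bar u+F(x-\bar x)$ to the noise-free plant started at $x(t_{k+1})$. The error
$\tilde x:=x-\bar x$ satisfies
$$
\dot{\tilde x}=(A+BF)\tilde x-\dot\chi\,(x_k-x^\star),\qquad
|\tilde x(t_{k+1})|\le c_T\Delta .
$$
Since $|\dot\chi|\le1/T$, {\bf A2} yields
\begin{equation}
\label{key3}
V_{k+1}\le\max\{qP_k,Z\}+\frac cT\,(r_k+P_k+Z)+c_TE_k .
\end{equation}

{\em Conclusion.} Define
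$$
U_k:=\max\Big\{P_k,\ \frac{r_k-2c_1D}{4c_1}\Big\},
$$
so that $r_k\le c\,(U_k+D)$. By \eqref{key2}, the second entry of $U_{k+1}$ is at most
$U_k/2+c_T\Delta$. The first entry is bounded by \eqref{key1}--\eqref{key3}. Altogether,
$$
U_{k+1}\le\max\{qU_k,Z\}+\sigma\,(U_k+Z+D)+c_TWE_k,\qquad \sigma:=\frac cT+c_T\eta .
$$
Choose $T$, and then $\eta$, so that $\sigma\le\epsilon(1-q)/12$. These choices involve
neither $\omega$ nor $(M_j)$. With $\bar q:=(1+q)/2$ we obtain
$$
(U_{k+1}-Z)_+\le\bar q\,(U_k-Z)_++\sigma(2Z+D)+c_TWE_k .
$$
We have $U_0\le c_T(|x(0)|+D)$ and $e^{-T/K}\le1/4<\bar q$. Iteration therefore gives
\begin{equation}
\label{final}
U_k\le Z+\frac\epsilon3(Z+D)
+c'W\Big[\bar q^{\,k}\big(|x(0)|+|x^\star(0)|+D\big)+\Delta\Big],
\end{equation}
where $c'$ depends only on $K,m,\epsilon$. Put $\lambda:=T^{-1}\log(1/\bar q)$. Claim
{\bf (ii)} follows from \eqref{key2} and \eqref{final}, because
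$(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$.

For {\bf (i)}, use the benchmark $u^\star=Fx^\star$, $x^\star(0)=0$, for which $Z\le cD$,
and note that $|x|+|u|\le c_T(r_k+E_k)$ in period $k$. In both claims $\Gamma$ is a
constant multiple of $W$. By Lemma \ref{lem2} the constant is absorbed by enlarging
$c_\star$.
\end{proof}

\begin{remark}
Suppose that the disturbance can be cancelled, that is, some benchmark has
$y^\star\equiv0$. Without noise, {\bf (ii)} gives
$\limsup_{t\to\infty}|y(t)|\le2\rho\sup|u^\star|+\epsilon D$, which the designer can make
as small as desired. The plant may be nonminimum-phase and its high-frequency gain may
cross zero.
\end{remark}

\begin{remark}
\label{rem3}
By causality, $\Delta$ in {\bf (i)} may be replaced by the size of the noises on $[0,t]$.
Treating perturbations of $A,B,C$ as noises, we see that all signals remain bounded
under arbitrary measurable perturbations of norm at most $1/(4\Gamma)$.
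\end{remark}

Without noise, the bounds in {\bf A1} and {\bf A2} need not be known.

\begin{corollary}
\label{cor1}\em
Fix $m$, $p$ and a quasi-analytic weight sequence. Consider the plants with $\Delta=0$
that satisfy {\bf A1} and {\bf A2} for {\em some} $K,\omega,D$.\\

\noindent{\bf (i)} One controller makes $x$ and $u$ converge exponentially to zero for
every such plant with $\delta_1=0$, $\delta_2=0$ and every initial state.\\

\noindent{\bf (ii)} For each $\epsilon_0>0$, one controller keeps $x$ and $u$ bounded and
achieves $\limsup|y|\le\epsilon_0$, from every initial state, for every such plant that
has a benchmark with $\limsup|y^\star|<\epsilon_0$.
\end{corollary}

\begin{proof}
Let controller number $i$ be that of Proposition \ref{pro2} with $K=\omega=i$,
$\rho=1/i$, $\epsilon=1/i^2$, and with $D=0$ in case {\bf (i)} and $D=i$ in case {\bf (ii)}.
Run these controllers in stages $l=1,2,\dots$, in an order in which each occurs infinitely
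often. If stage $l$ starts at time $\tau_l$, put
$$
\Theta_l:=l\Big(1+\sup_{t<\tau_l}\max\{|y|,|u|\}\Big),\qquad
b_l(t):=\Theta_le^{-(t-\tau_l)/l},
$$
with $\Theta_1:=1$. The test of the stage is $\max\{|y|,|u|\}\le b_l$ in case {\bf (i)}. In
case {\bf (ii)} it is $|y|\le\epsilon_0+b_l$ together with $|u|\le\Theta_l$. The stage ends
one time unit after its test first fails.

Suppose there are infinitely many stages, so that $\tau_l\to\infty$. By \eqref{inj},
$|x(\tau_l)|=O(\Theta_l/l)$, and $x^\star$ is bounded. Fix $i$ so large that {\bf A1} and
{\bf A2} hold with the constants of controller $i$. In case {\bf (ii)} require also that
$(1+i^{-2})\limsup z^\star+1/i<\epsilon_0$. Apply Proposition \ref{pro2} from time $\tau_l$.
It shows that a stage that uses controller $i$ and has large $l$ never fails, which is a
contradiction. Hence some test holds forever, and the claims on $x$ follow from
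\eqref{inj}.
\end{proof}

\section{Summary of the Adaptive Controller Design}
\label{sec5}

The controller of Proposition \ref{pro2} consists of the following items.\\

\noindent{\bf Data:} $(M_j)$, $K$, $\omega$, $D$ and the measurement $y_{\rm m}(t)$.\\

\noindent{\bf Tuning parameters:} The weight $\rho$ and the tolerance $\epsilon$. With $K$
and $m$ they determine the period $T$ and the accuracy $\eta$.\\

\noindent{\bf Off-line computations:} The probing signal $\psi$, the sampling instants and
the weights of Proposition \ref{pro1}.\\

\noindent{\bf State:} A periodic clock, the filter \eqref{norm} and its held value $r_k$,
the samples of the current period, and the finitely many values of $v_k$.\\

\noindent{\bf Algebraic equations:} The predictor \eqref{hatg} and the convex program
\eqref{plan}.

\section{A Counterexample and the Optimal Gain}
\label{sec6}

In this section we show that neither the restriction on the speed nor the size of the
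gain in Proposition \ref{pro2} can be avoided. We use second order plants in the observer
form of \cite{PYRetal},
\begin{equation}
\label{ex}
\dot x=Ax+B(t)u+d,\qquad y=\bfe_1^\top x,\qquad
A:=\begin{bmatrix}8&1\\-17&0\end{bmatrix},
\end{equation}
in which only $B(t)\in\rea^2$ is unknown. A {\em controller} is here any causal rule, of
any order, that is well posed in the following sense. For bounded continuous $B$ and
bounded $d$, the closed loop has a unique solution on each finite interval, with bounded
input, and this solution depends measurably on the data.

\begin{proposition}
\label{pro3}\em
There are absolute constants $K_0,\omega_0$ with the following property. For every weight
sequence and every $\omega\ge\omega_0$ there is a family of uniformly completely
controllable and observable plants \eqref{ex}, satisfying {\bf A1} and {\bf A2} with $K=K_0$
and $D=0$, such that the following holds.\\

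\noindent{\bf (i)} Suppose that $\omega\ge12\,S(\infty)$ and $d=0$. Take any $x(0)\ne0$ and
any controller, even a randomized one that knows $x$ and $B$ up to the current time. Then
for some plant of the family, with probability one, $|x(k)|\ge2^k$ for all large integers
$k$.\\

\noindent{\bf (ii)} If a deterministic state or output feedback controller guarantees
\begin{equation}
\label{gain}
|x(t)|+|u(t)|\le\Gamma\Big(|x(0)|+\sup_{s\le t}|d(s)|\Big)
\end{equation}
for all plants of the family and all $t$, $x(0)$ and $d$, then
$\log\Gamma\ge\nb(\omega/24)$.
\end{proposition}

\begin{proof}
In this proof $c$ denotes absolute constants. Since $(A-4I)^2=-I$, the matrix
$$
Q(t):=e^{(A-4I)t}=I\cos t+(A-4I)\sin t,
$$
its inverse and all its derivatives are bounded by $c$. Let $\phi_{-1}=0$, let the
increments $\phi_k-\phi_{k-1}$, $k\ge0$, be arbitrary numbers in $[\pi/4,3\pi/4]$, and put
$$
b_k:=\begin{bmatrix}\cos\phi_k\\ \sin\phi_k\end{bmatrix},\qquad
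\beta(t):=\sum_{k\ge0}b_k\,{\bf 1}_{[k+1/3,\,k+2/3]}(t).
$$
The family is indexed by the sequence of increments.

We smooth $\beta$ by the classical convolution construction \cite[Section 1.3]{HOR}. Let
$N:=\nb(\omega/12)$. By Lemma \ref{lem2}, $N$ is as large as we wish if $\omega_0$ is large.
Let $\varphi$ be the convolution of the uniform probability densities on
$[-\frac2{\omega\mu_j},\frac2{\omega\mu_j}]$, $j\le N$. It is supported in
$[-\frac16,\frac16]$. If $N<\infty$, let $\gamma$ be the centered Gaussian density of variance
$1/N$, and let $\tilde\gamma$ be its restriction to $[-\frac16,\frac16]$. If $N=\infty$, let
both be the unit mass at zero. Define
$$
B:=Q\cdot(\beta*\varphi*\gamma),\qquad \tilde B:=Q\cdot(\beta*\varphi*\tilde\gamma).
$$
The Gaussian tail bound gives
\begin{equation}
\label{close}
|B-\tilde B|\le c\,e^{-N/72}.
\end{equation}
Moreover $\tilde B(t)=\kappa(t-k)Q(t)b_k$ on $[k,k+1]$, where $\kappa$ is a fixed continuous
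function supported in $[0,1]$, with $0\le\kappa\le1$ and $\int\kappa\ge1/4$.

We verify {\bf A1}. The derivative of the $j$-th uniform density has total mass
$\omega\mu_j/2$. For finite $N$, the Cauchy--Schwarz inequality for Hermite polynomials
gives
$$
\int|\gamma^{(i)}|\le\sqrt{N^ii!}\le\prod_{l=1}^i(N+l)\le\mu_{N+1}\cdots\mu_{N+i}.
$$
Put one derivative on each uniform density in turn, and the remaining ones on $\gamma$.
For $\omega\ge2$ this shows that $|(\beta*\varphi*\gamma)^{(j)}|\le(\omega/2)^jM_j$. By
Leibniz' rule, $|B^{(j)}|\le c\,(1+\omega/2)^jM_j\le c\,\omega^jM_j$.

We verify {\bf A2}. Each interval of length $3$ contains two consecutive intervals
$[k,k+1]$, $[k+1,k+2]$, and $|\det[b_k\ b_{k+1}]|\ge1/\sqrt2$. Hence the controllability
Gramian of $(A,\tilde B)$ over such an interval lies between $I/c$ and $cI$. By
\eqref{close} the same holds for $(A,B)$ if $\omega_0$ is large. Such bounds, together with
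bounds on the matrices, imply uniform exponential stabilizability by a bounded feedback,
with constants that depend only on the bounds \cite[Chapter 14]{RUG}. The pair
$(\bfe_1^\top,A)$ is constant and observable.

We now show that no controller stabilizes all the plants $(A,\tilde B)$. Let $d=0$, and take
the increments independent and uniformly distributed. The vector $\xi:=Q^{-1}x$ obeys
$\dot\xi=4\xi+\kappa(t-k)b_ku$ on $[k,k+1]$. Thus, whatever the input,
$$
|\xi(k+1)|\ge\big|\det[b_k\ \ \xi(k+1)]\big|=e^4\big|\det[b_k\ \ \xi(k)]\big|.
$$
The restriction of $\tilde B$ to $[0,k]$ does not involve $\phi_k-\phi_{k-1}$. By causality,
this increment is independent of $(\xi(k),\phi_{k-1})$. Since
$\frac2\pi\int_0^\pi(\sin\phi)^{-1/2}d\phi\le4$, we get
$$
\mathbb E\,|\xi(k+1)|^{-1/2}\le4e^{-2}\,\mathbb E\,|\xi(k)|^{-1/2}.
$$
As $4e^{-2}<2/3$, the series $\sum_k(3/2)^k|\xi(k)|^{-1/2}$ has finite mean. Therefore,
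almost surely, $|x(k)|\ge2^k$ for all large $k$. By Fubini's theorem this holds, with
probability one, for some fixed sequence of increments. In case {\bf (i)} we have
$N=\infty$ and $B=\tilde B$, so {\bf (i)} is proved.

For {\bf (ii)} we may assume $N<\infty$, since otherwise {\bf (i)} excludes \eqref{gain}. Take
a divergent closed-loop solution for a plant $(A,\tilde B)$. It is also a closed-loop
solution for $(A,B)$ with $d=(\tilde B-B)u$. By \eqref{gain} and \eqref{close},
$$
\big(1-c\,\Gamma e^{-N/72}\big)\sup_{s\le t}\big(|x(s)|+|u(s)|\big)\le\Gamma|x(0)|
\qquad\mbox{for all }t.
$$
Hence $\log\Gamma\ge N/72-\log c$. By Lemma \ref{lem2}, $N\ge\nb(\omega/24)^2$ and
$\nb(\omega/24)$ is large, which gives the claim.
\end{proof}

Let $\Gamma_{\rm opt}\in(0,\infty]$ be the infimum of the numbers $\Gamma$ for which one
deterministic output feedback controller guarantees \eqref{gain} for all single-input
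single-output plants that satisfy {\bf A1} and {\bf A2} with $D=0$ and $\nu=0$. Propositions
\ref{pro2} and \ref{pro3} and Remark \ref{rem3} give the following.

\begin{corollary}
\label{cor2}\em
Let $K\ge K_0$ and $\omega\ge\omega_0$. Then \eqref{law} holds, with $c_\star$ depending only
on $K$. In particular:
\begin{itemize}
\item $\Gamma_{\rm opt}$ is finite for $\omega<S(\infty)/c_\star$ and infinite for
$\omega\ge12\,S(\infty)$;
\item it is finite at all speeds if and only if the weight sequence is quasi-analytic;
\item for $M_j=j!$, $\log\log\Gamma_{\rm opt}$ lies between two positive multiples of $\omega$
as $\omega\to\infty$.
\end{itemize}
\end{corollary}

\section{Concluding Remarks}
\label{sec7}

For uniformly stabilizable and detectable plants with bounded quasi-analytic parameters,
adaptive stabilization and nearly optimal disturbance attenuation need no generator of
the parameters, no slowness and no hypothesis on the zeros. The obstacle outside this
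class is prediction, since Proposition \ref{pro3} applies to controllers that know the
present and past parameters exactly.

The results establish what is possible, and the design is not meant for direct
implementation. It samples very fast, and its gain is very large when the speed is high.
Proposition \ref{pro3} shows that every controller for the whole class must have such a gain.
Additional structure, such as that of Appendix B, reduces it drastically. We obtain
cancellation up to a prescribed tolerance, not exact asymptotic cancellation, and the
constants inside $\nb$ in \eqref{law} are not matched. Closing these two gaps is left open.

\appendix

\section{Auxiliary Lemmata}

This appendix contains the facts on weight sequences used above. Lemma \ref{lem1} is
standard, and the propagation step in Lemma \ref{lem3} is Bang's \cite{BAN,NAZSODVOL}. We
include the proofs because the constants matter. As before, $R=4K\omega$.

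\begin{lemma}
\label{lem1}\em
Let $\dot\xi={\cal A}(t)\xi$ and $f={\cal C}(t)\xi$, where
$|{\cal A}^{(j)}|,|{\cal C}^{(j)}|\le2K\omega^jM_j$ for all $j\ge0$. Then
$$
|f^{(j)}(t)|\le4KR^jM_j\,|\xi(t)|,\qquad j\ge0 .
$$
\end{lemma}

\begin{proof}
The factors of $M_j/j!=\prod_{l\le j}(\mu_l/l)$ are nondecreasing, so
$\binom jiM_iM_{j-i}\le M_j$. Suppose that $|\xi^{(i)}|\le R^iM_i|\xi|$ for $i\le j$. By
Leibniz' rule,
$$
|\xi^{(j+1)}|\le2KR^jM_j|\xi|\sum_{i=0}^j(\omega/R)^i\le4KR^jM_j|\xi|
\le R^{j+1}M_{j+1}|\xi| .
$$
This closes the induction, and the same computation bounds $f^{(j)}$.
\end{proof}

\begin{lemma}
\label{lem2}\em
For $a,b\ge1$ we have $\nb(a)\nb(b)\le\nb(a+b)$. In particular $\nb(2k)\ge2^k$ for integers
$k\ge1$. If $\nb(a+1)<\infty$, then $\mu_{\nb(a)}\le\nb(a+1)$.
\end{lemma}

\begin{proof}
The sequence $\mu_j$ is nondecreasing and $\mu_{iN}\ge N\mu_i$. Hence
$$
S(NN')\le S(N)+\sum_{i=1}^{N'-1}\frac N{\mu_{iN}}\le S(N)+S(N'),
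$$
which proves the first claim. The second follows from $S(2)\le3/2$. For the third, put
$N=\nb(a)\ge1$ and $N'=\nb(a+1)$. Then $1<S(N'+1)-S(N)\le N'/\mu_N$.
\end{proof}

\begin{lemma}
\label{lem3}\em
Let $a\ge1$, and suppose that $N:=\nb(a+2eRT+1)$ is finite. Let $I\subset[0,2T]$ be an
interval of length $\ell\le1/(2eR\mu_N)$, and let $t_1,\dots,t_N$ be the left endpoints of its
$N$ equal parts. Then there are piecewise constant weights $w_i(t)$ such that
$$
\Big|f(t)-\sum_{i=1}^Nw_i(t)f(t_i)\Big|\le2e^{-\nb(a)},\qquad
\sum_{i=1}^N|w_i(t)|\le2\Big(\frac{2eN}\ell\Big)^N,
$$
for all $t\in[0,2T]$ and all real $f\in\calq$.
\end{lemma}

\begin{proof}
Put $N_0:=\nb(a)$ and $\varrho:=\frac12(\ell/(2eN))^N$. We first show that
\begin{equation}
\label{small}
f\in\calq,\quad\max_i|f(t_i)|\le\varrho\quad\Longrightarrow\quad
\sup_{[0,2T]}|f|\le e^{-N_0}.
\end{equation}
Say that $f$ is {\em $l$-flat} at $t$ if $|f^{(j)}(t)|\le e^{j-l}R^jM_j$ for all $j\le l$.

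By the mean value theorem for finite differences, for each $j<N$ there is a point of $I$
at which $|f^{(j)}|\le(2N/\ell)^j\varrho\le e^{-N}/2$. Therefore
$$
\sup_I|f^{(j)}|\le\tfrac12e^{-N}+\ell\sup_I|f^{(j+1)}| .
$$
Since $\ell eR\mu_{j+1}\le1/2$, downward induction from $j=N$ shows that $f$ is $N$-flat on
$I$.

Now let $f$ be $l$-flat at $t$, and let $|s|\le1/(eR\mu_l)$ with $t+s\in[0,2T]$. For $j<l$,
Taylor's formula with the remainder expressed through $f^{(l)}$ gives
$$
|f^{(j)}(t+s)|\le\sum_{i=0}^{l-j}\frac{|s|^i}{i!}\,e^{j+i-l}R^{j+i}M_{j+i}
\le e^{j-l}R^jM_j\,e^{eR\mu_l|s|}.
$$
Thus $f$ is $(l-1)$-flat at $t+s$. Going down from $l=N$ to $l=N_0$ we cover any distance
up to $(S(N)-S(N_0))/(eR)$. This is at least $2T$, because $S(N_0)\le a$ and
$S(N)\ge S(N+1)-1>a+2eRT$. So $f$ is $N_0$-flat on $[0,2T]$, which proves \eqref{small}.

Let $\|f\|:=\sup_{j,t}|f^{(j)}(t)|/(R^jM_j)$. By homogeneity, \eqref{small} reads
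$$
|f(t)|\le e^{-N_0}\max\Big\{\|f\|,\ \varrho^{-1}\max_i|f(t_i)|\Big\}.
$$
For fixed $t$, regard $f(t)$ as a linear functional of the pair $(f,(f(t_i))_i)$, and extend
it to the product space by the Hahn--Banach theorem. We get
$f(t)=\Lambda f+\sum_iw_if(t_i)$ with $\|\Lambda\|+\varrho\sum_i|w_i|\le e^{-N_0}$. Do this on a
grid of mesh $e^{-N_0}/R$, and use at each $t$ the weights of the nearest grid point. Since
$|\dot f|\le R$, the error is at most $2e^{-N_0}$.
\end{proof}

\section{An Adaptive Controller for Plants of Finite Smoothness}

The plants of Section \ref{sec6} can be controlled with bounded effort only over a time
interval of fixed length. If controllability and observability hold uniformly at each
instant, in the sense of \cite{SILMEA}, the period can be made short and polynomial
extrapolation suffices. Define
$$
B_0:=B,\quad B_{j+1}:=\dot B_j-AB_j,\qquad C_0:=C,\quad C_{j+1}:=\dot C_j+C_jA .
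$$

\noindent{\bf Assumption A3} [Instantaneous controllability and observability] The matrices
$A,B,C$ are of class $C^{2n}$, their derivatives of orders $0,\dots,2n$ are bounded by $K$,
and for all $t\ge0$
$$
\sum_{j<n}B_jB_j^\top\ge K^{-2}I,\qquad\sum_{j<n}C_j^\top C_j\ge K^{-2}I .
$$

\begin{proposition}
\label{pro4}\em
Given $n,m,p$ and $K\ge1$, one periodic sampled-data controller of finite order ensures
$$
|x(t)|+|u(t)|\le(2K)^{b}\big(e^{-t}|x(0)|+\Delta\big)
$$
for every plant \eqref{plant} of order $n$ that satisfies {\bf A3} and has $\delta_1=0$,
$\delta_2=0$. The exponent $b$ depends only on $n$ and $m$.
\end{proposition}

\begin{proof}
In this proof $c$ and $c_0$ denote powers of $2K$ with exponents that depend only on $n$ and
$m$, and the period satisfies $T\le1/c$. We describe the period $[0,T]$. Its first third is
divided into $4nm+1$ equal slots. The input vanishes on the odd slots and on the last third.
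Note that
$$
\partial_t^j[C(t)\Phi(t,s)]=C_j(t)\Phi(t,s),\qquad
\partial_s^j[\Phi(t,s)B(s)]=\Phi(t,s)B_j(s),
$$
and that these matrices are bounded by $c$ on $[0,T]^2$ for $j\le2n$.

{\em Size of the state.} Along an unforced noise-free motion, a divided difference of $y$ of
order $j<n$ equals $C_jx/j!$ up to an error $cT|x|$. By {\bf A3}, the vector of the divided
differences of orders $0,\dots,n-1$ has norm between $|x|/c$ and $c|x|$. Compute this vector
from $n$ equally spaced samples of $y_{\rm m}$ in the first slot, and let $r$ be a suitable
multiple of its norm. Then
\begin{equation}
\label{b1}
|x(0)|-cT^{-n}\Delta\le r\le c|x(0)|+cT^{-n}\Delta .
\end{equation}
The same argument shows that, without noise,
\begin{equation}
\label{b2}
|x(T)|\le cT^{1-n}\sup_{[2T/3,T]}|y| .
\end{equation}

{\em Cost of control} (compare \cite{SEI}). For a unit vector $\zeta$ put
$f(s):=B(s)^\top\Phi(T/3,s)^\top\zeta$. By {\bf A3}, one of the derivatives of $f$ at $T/3$ of
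order less than $n$ has norm at least $1/c$. Taylor's formula and the equivalence of norms on
polynomials give $\int_{T/3}^{2T/3}|f|\ge T^n/c$. This integral is the support function of
the compact convex set
$$
\Big\{\int_{T/3}^{2T/3}\Phi(T/3,s)B(s)u(s)\,ds:\ |u|\le1\Big\}.
$$
Hence, without noise, some input bounded by $cT^{-n}|x(T/3)|$ steers the state to zero during
the middle third. Replace it by its $L^2$ projection on the polynomials of degree less than
$2n$. The bound on the input persists. Since $\Phi(T/3,\cdot)B(\cdot)$ is within $cT^{2n}$ of
such a polynomial, the final state is now at most $cT^{n+1}|x(T/3)|$.

{\em Probing.} Apply $u=r\bfe_j$ on $2n$ of the even slots, for each $j=1,\dots,m$. Put
$X:=|x(0)|+r$, and define $Y_i$ on the odd slots as in Proposition \ref{pro1}. Lagrange
extrapolation from $2n$ equally spaced samples recovers each $Y_i$ on $[0,T]$ within
$cT^{2n}X+c\Delta$. As in \eqref{diff}, the differences $Y_i-Y_{i-1}$, divided by the length
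of a slot, are the means of $r\,g(t,\cdot)\bfe_j$ over the even slots. A polynomial of degree
less than $2n$ is determined by its means over $2n$ disjoint intervals, and the constants
involved do not change when time is rescaled. We thus obtain $\hat y_0$ and $\hat G$ with
errors at most $cT^{2n-1}X+c\Delta/T$.

{\em Control.} On the middle third apply $u=rv$. Here $v$ minimizes the predicted value of
$\sup_{[2T/3,T]}|y|$ among the polynomials of degree less than $2n$ with $|v|\le c_0T^{-n}$.
For these inputs the prediction error is at most $cT^nX+cT^{-n}\Delta$. If $|x(0)|\le2r$, the
input constructed above is among them, for a suitable $c_0$. Then \eqref{b1} and \eqref{b2}
give
\begin{equation}
\label{b3}
|x(T)|\le cT|x(0)|+cT^{-2n}\Delta .
\end{equation}
If $|x(0)|>2r$, then $X\le cT^{-n}\Delta$ by \eqref{b1}, and \eqref{b3} holds whatever $v$ is
chosen. In both cases
$$
|x(t)|+|u(t)|\le cT^{-2n}\big(|x(0)|+\Delta\big),\qquad t\in[0,T].
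$$
Take $T=1/(3c)$, with $c$ the largest of the constants above, and iterate \eqref{b3} over
the periods.
\end{proof}

\end{document}
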